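\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\etal}{\textit{et al }}
\newcommand{\W}{\mathbf W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Limits of blinded ANCOVA variance estimation in trials with unequal randomisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartlett showed that the model based ANCOVA variance estimator is generally inconsistent under unequal randomisation, and recommended the sandwich estimator. That estimator needs the treatment labels, which are unavailable at a blinded review. We determine how well any estimator can do without them. We consider $n$ patients allocated in a fixed unequal ratio by unstratified permuted blocks of size $b=o(n)$. Over all trials with zero average effect and a given pooled distribution (nondegenerate, with bounded covariates and eight outcome moments), we find the asymptotic minimax error, including its constant. The error has order $\min\{1,(b^2/n)^{1/6}\}$, whereas $n^{-1/2}$ is attainable with the labels or with equal randomisation. When $b=o(n^{1/2})$, the constant is attained without knowledge of the pooled distribution.
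\end{abstract}

\section{Introduction}
Wang \etal \cite{wang} proved that under equal randomisation the model based ANCOVA variance estimator remains valid when the regression is misspecified. Bartlett \cite{bartlett} showed that under unequal randomisation it has a bias proportional to the difference between the residual variances of the two arms. The sandwich estimator removes this bias by using each patient's treatment label. The variance is often needed before the labels are released, however, most notably for sample size re-estimation. We ask how far the bias can be removed at that stage.

Blinded re-estimation for ANCOVA has been developed using the pooled residual variance \cite{friede,zimmermann}, and recent work allows for the sampling error of blinded variance estimates \cite{maeda}. Blinded data contain more than the pooled distribution. Van der Meulen \cite{meulen}, Xing \& Ganju \cite{xing} and Miller \etal \cite{miller} showed that randomisation blocks carry information on the treatment effect and the within-arm variance. We know of no earlier lower bound for blinded estimation of the variance of misspecified ANCOVA. The closest general result is that of Han \& Niles-Weed \cite{han}, who bound the distance between a randomly permuted sample and an i.i.d.\ one. Applied to each block, it would give a lower bound of order $(b/n)^{1/4}$.

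In this article we show that the correct order is $\min\{1,(b^2/n)^{1/6}\}$, and give one formula for the constant that covers all block sizes $b=o(n)$. The obstacle is the direction of the bias. Its magnitude can be learned from pairs of patients in a block, but in the hardest cases its sign is first visible in triples.

\section{Blinded ANCOVA variance estimation with unequal randomisation}
We use the notation of \cite{bartlett}. A patient has baseline covariates $\W$, treatment indicator $A$ and outcome $Y$. The indicator is independent of $\W$, with $P(A=1)=\pi\in(0,1)$ fixed, and $\Delta=E(Y|A=1)-E(Y|A=0)$. Let $\mu$ be the pooled distribution of $X=(\W,Y)$. We assume that $\W$ is bounded with nonsingular covariance matrix and that $E(Y^8)<\infty$. Let $\ell(\W)$ be the population least squares predictor of $Y$ from $(1,\W)$, and put $R=Y-\ell(\W)$ and $\sigma^2=E(R^2)$. Theorem 1 of \cite{bartlett} gives the asymptotic variance of the ANCOVA estimator as
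\[
V=\frac{Var(R|A=1)}{\pi}+\frac{Var(R|A=0)}{1-\pi}.
\]

The $n=mb$ patients form $m$ consecutive blocks of size $b$, which may depend on $n$. Independently in each block, a uniformly chosen set of $\pi b$ patients has $A=1$. Given the assignments, the $X_i$ are independent, each with the distribution of its arm. The ANCOVA influence function has mean zero in each arm, so $V$ is also the asymptotic variance under this design. A \emph{blinded estimator} is any function, possibly randomised, of $X_1,\dots,X_n$ in their order of enrolment.

Put
\[
v=\pi(1-\pi),\qquad S=\frac{A-\pi}{\sqrt v},\qquad \kappa=\frac{1-2\pi}{\sqrt v},\qquad h(X)=E(S|X),
\]
and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\mu)$. Given $S=s$, the density of $X$ with respect to $\mu$ is $1+sh$. Independence of $A$ and $\W$ means $E(h|\W)=0$, and $\ip hY=\sqrt v\,\Delta$. The trials with pooled distribution $\mu$ and $\Delta=0$ therefore correspond to the elements of
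\[
\mathcal H=\{h\in\mathcal T:0\le\pi+\sqrt v\,h\le1\},\qquad
\mathcal T=\{h\in L^2(\mu):E(h|\W)=0,\ \ip hY=0\}.
\]
Let $F$ be the orthogonal projection of $R^2$ on $\mathcal T$, and let $\tau=\|F\|$. For $h\in\mathcal H$,
\begin{equation}\label{V}
V=\frac{\sigma^2}{v}+\frac{\kappa\ip hF}{v}.
\end{equation}
The first term is the limit of the model based estimator found in Theorem 2 of \cite{bartlett}, and the second is the correction it misses. If $\pi=1/2$ or $\tau=0$, the correction vanishes, and the pooled residual variance gives an $n^{1/2}$-consistent blinded estimator. From now on we assume $\pi\ne1/2$, so that $b\ge3$, and $\tau>0$.

Fix $0<\alpha<1/2$ and let $z=\Phi^{-1}(1-\alpha)$. The best accuracy that can be guaranteed with probability $1-\alpha$ is
\[
w_n=\inf\Big\{w:\text{some blinded }\hat V\text{ has }\sup_{h\in\mathcal H}P_h(|\hat V-V|>w)\le\alpha\Big\}.
\]
Here $\hat V$ may depend on $\mu$, so a lower bound for $w_n$ also applies when $\mu$ and $\Delta$ are unknown. Define
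\[
N=\frac{2\kappa^2n}{3(b-1)(b-2)},\qquad
\rho_n=\big\{1+(N/z^2)^{1/3}\big\}^{-1/2},\qquad
a=\frac{\min(\pi,1-\pi)}{\sqrt v}<1,
\]
\[
D(\rho)=\max\{\ip hF:h\in\mathcal T,\ |h|\le a,\ \|h\|\le\rho\},\qquad
w_n^*=\frac{|\kappa|}{v}\,D(\rho_n).
\]
Our first result is the lower bound. All proofs are in the Supporting Information.

\begin{thm}
Under the assumptions above, for every sequence of block sizes,
\[
\liminf_{n\to\infty}w_n/w_n^*\ge1.
\]
\end{thm}

The bound is exact whenever the number of blocks tends to infinity.

\begin{thm}
If in addition $b=o(n)$, then $w_n/w_n^*\to1$. In particular, if $b=o(n^{1/2})$,
\begin{equation}\label{small}
w_n\sim\frac{|\kappa|\tau}{\pi(1-\pi)}\left\{\frac{3z^2(b-1)(b-2)}{2\kappa^2n}\right\}^{1/6}.
\end{equation}
\end{thm}

For the block sizes in \eqref{small}, which include every fixed size, $\mu$ need not be known. The treatment effect may also be nonzero, for example of the order $n^{-1/2}$ for which trials are powered.

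\begin{thm}
Let $b=o(n^{1/2})$ and $\epsilon>0$. There are blinded estimators $\hat V$, not depending on $\mu$, with the following property. For every $\mu$ satisfying the assumptions, every sequence $\Delta_n=o(N^{-1/6})$ and all sufficiently large $n$,
\[
P\{|\hat V-V|>(1+\epsilon)w_n^*\}\le\alpha
\]
in every trial with pooled distribution $\mu$ and $|\Delta|\le\Delta_n$.
\end{thm}

Theorems 1 and 2 show that $w_n\to0$ if and only if $b=o(n^{1/2})$. If $n^{1/2}\ll b\ll n$, then $w_n\to|\kappa|D(1)/v$, and $w_n^*$ describes the whole transition between these two ranges. The hardest trials to distinguish come in pairs $h$ and $-h$. The default ANCOVA test is anticonservative in one and conservative in the other, yet any two blinded observations have the same joint distribution in both.

As an example, suppose the pooled distribution satisfies the normal linear model exactly, so that $R|\W\sim N(0,\sigma^2)$. This includes a normal pooled outcome with no covariates. Then $F=R^2-\sigma^2$ and $\tau=\sqrt2\sigma^2$. Take 2:1 randomisation, blocks of six and $\alpha=0.05$. Relative to the model based value $\sigma^2/v$, the right side of \eqref{small} is approximately $(162/n)^{1/6}$. This leading term falls to 20\% only at about 2.5 million patients. For comparison, with normal errors of equal variance the sandwich estimator has asymptotic relative standard error $(3/n)^{1/2}$. For $n^{1/2}\ll b\ll n$, the maximiser in $D(1)$ is $h=a\,\mathrm{sign}(|R|-\mathrm{median}|R|)$, and the relative error tends to about 43\%.

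\section{Discussion}
Under equal randomisation and a negligible treatment effect, the model-robust variance of ANCOVA can be estimated blind at the usual rate. Under unequal randomisation we have shown that every blinded estimator has worst case error of order at least $n^{-1/6}$. This holds even if the analyst knows the blocks and the pooled distribution, and that distribution shows no sign of misspecification. A sample size review in such a trial therefore needs an assumption on the arm-specific variances, an allowance for the unidentified part of $V$, or a sandwich estimate supplied by an unblinded party.

Our results are asymptotic and concern unstratified blocks with a fixed allocation ratio. When the number of blocks is bounded we have proved only the lower bound. Outside the range $b=o(n^{1/2})$, our matching estimator uses knowledge of $\mu$.

A sign that is harder to learn than a magnitude also produces the exponent $1/6$ in two-component normal mixtures \cite{feller}. There the information comes from the marginal distribution, which here is held fixed. Our use of the modulus $D$ and of a minimum norm element follows the approach of Donoho \cite{donoho} to linear functionals.

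\section*{Supporting Information}
We write $\|\cdot\|_p$ for $L^p$ norms and $e_k$ for the $k$th elementary symmetric polynomial. Constants $C$ and those implied by $O(\cdot)$ do not depend on $n$ or $b$. Note that $N\asymp n/b^2=m/b$.

Since $S^2=1+\kappa S$, the values $s_1,\dots,s_b$ of $S$ in a block satisfy
\begin{equation}\label{sums}
\textstyle\sum s_i=0,\qquad\sum s_i^2=b,\qquad e_2(s)=-b/2,\qquad e_3(s)=b\kappa/3.
\end{equation}
The distribution of a symmetric function of a block can be computed with the $s_i$ held fixed, and the $X_i$ are then independent.

The population ANCOVA residual is $R-\sqrt v\Delta S$, so $vV=E\{S^2(R-\sqrt v\Delta S)^2\}$. Using $S^3=\kappa+(1+\kappa^2)S$ and $E(S^4)=1+\kappa^2$, we obtain
\begin{equation}\label{Vgen}
vV=\sigma^2+\kappa\ip h{R^2}-(1+\kappa^2)v\Delta^2,
\end{equation}
which gives \eqref{V}.

The set $\mathcal H$ is convex, closed and bounded in $L^2(\mu)$, and hence weakly compact. Also $\mathcal H\cap(-\mathcal H)=\{h\in\mathcal T:|h|\le a\}$, so the maximum defining $D$ is attained. The function $D$ is concave with $0\le D(\rho)\le\tau\rho$, and is therefore continuous. By truncating and recentring, bounded functions are dense in $\{h:E(h|\W)=0\}$. They are then dense in its closed hyperplane $\mathcal T$, so $D(\rho)/\rho\to\tau$ as $\rho\to0$. Thus $w_n^*\asymp\min(1,N^{-1/6})$, and $w_n^*$ is asymptotic to the right side of \eqref{small} when $N\to\infty$.

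In proving Theorems 1 and 2 we may pass to subsequences. We therefore assume $N\to N_\infty\in[0,\infty]$ and write $\rho_\infty=\lim\rho_n$.

\subsection*{Proof of Theorem 1}
Let $L_h$ be the density of one blinded block with respect to $\mu^b$. It is the average of $\prod_i\{1+s_ih(X_i)\}$ over the permutations of $s$. We approximate it by exponential tilting, as in H\'ajek's analysis of rejective sampling \cite{hajek}.

\begin{lem}
Let $|h|\le a'<a$, and let $\bar h$ and $r$ be the block averages of $h(X_i)$ and $h(X_i)^2$. With constants depending only on $\pi$ and $a'$,
\begin{align}
\log L_h&\ge-C(1+b\bar h^2),\label{low}\\
\log\frac{L_h}{L_{-h}}&=\frac{2\kappa}{3(1-r)^3}\{b\bar h^3-3r(1-r)\bar h\}+O(b\bar h^4+b^{-1}).\label{ratio}
\end{align}
\end{lem}

\noindent\textit{Proof.} Let $B_1,\dots,B_b$ be independent Bernoulli variables whose means $p_i$ lie in a fixed compact subset of $(0,1)$, and put $\Sigma=\sum p_i(1-p_i)$. If $\sum p_i$ is an integer, then
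\begin{equation}\label{llt}
\textstyle\log P(\sum B_i=\sum p_i)=\log\Phi'(0)-\frac12\log\Sigma+O(b^{-1}).
\end{equation}
To see this, let $\chi$ be the characteristic function of the centred sum. On the period centred at zero, $|\chi(t)|\le e^{-bt^2/C}$. Near zero, $\mathrm{Re}\,\chi(t)=\exp\{-\Sigma t^2/2+O(bt^4)\}\cos O(b|t|^3)$. Hence
\[
|\mathrm{Re}\,\chi(t)-e^{-\Sigma t^2/2}|\le C(bt^4+b^2t^6)e^{-bt^2/C}
\]
on that period. Fourier inversion gives the probability as $\Phi'(0)\Sigma^{-1/2}+O(b^{-3/2})$. For bounded $b$ the probability is bounded below, so \eqref{llt} holds for all $b$.

Now take $p_i=\pi+\sqrt v\,h(X_i)$. Then
\[
L_h=\frac{P(\sum B_i=\pi b)}{P\{\mathrm{Bin}(b,\pi)=\pi b\}}.
\]
Let $K(\theta)=b^{-1}\sum\log(1-p_i+p_ie^\theta)-\pi\theta$, and let $\theta^*$ solve $K'(\theta^*)=0$. We have $|\theta^*|\le\max_i|\mathrm{logit}\,p_i-\mathrm{logit}\,\pi|\le C$. On this range $K''$ is bounded below and the first four derivatives of $K$ are bounded. Tilting by $\theta^*$, and applying \eqref{llt} to the numerator and denominator, gives
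\begin{equation}\label{tilt}
\log L_h=bK(\theta^*)-\tfrac12\log\{K''(\theta^*)/v\}+O(b^{-1}).
\end{equation}
Write $k_j=K^{(j)}(0)$, $u=1-r\ge1-a^2$ and $J=\kappa(1-3r)+2b^{-1}\sum h(X_i)^3$. If $p=\pi+\sqrt v\,h$, then $p(1-p)=v(1+\kappa h-h^2)$ and $1-2p=\sqrt v(\kappa-2h)$. Therefore
\[
k_1=\sqrt v\,\bar h,\qquad k_2=v(u+\kappa\bar h),\qquad k_3=v^{3/2}J+O(|\bar h|).
\]
Taylor's theorem gives $\theta^*=-k_1/k_2+O(k_1^2)$, and then
\[
K(\theta^*)=-\frac{k_1^2}{2k_2}-\frac{k_3k_1^3}{6k_2^3}+O(k_1^4),\qquad
K''(\theta^*)=k_2-\frac{k_3k_1}{k_2}+O(k_1^2).
\]
Substituting in \eqref{tilt} and using $\bar h^2\le b\bar h^4+b^{-1}$,
\[
\log L_h=-\frac{b\bar h^2}{2u}-\frac{\log u}2+\frac{(3\kappa u-J)b\bar h^3}{6u^3}+\frac{(J-\kappa u)\bar h}{2u^2}+O(b\bar h^4+b^{-1}).
\]
This implies \eqref{low}. Replacing $h$ by $-h$ changes the signs of $\bar h$ and $\sum h(X_i)^3$ and leaves $r$ unchanged. Since $3u-(1-3r)=2$ and $(1-3r)-u=-2r$, subtraction gives \eqref{ratio}. \hfill$\square$

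\begin{lem}
Let $E(h)=0$. The smallest sum of error probabilities of a blinded test of $h$ against $-h$ tends to $2\Phi(-\sqrt t)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $N_\infty=\infty$, $h=\rho\psi$ for a fixed bounded $\psi$ with $\|\psi\|=1$, and $N\rho^6\to t<\infty$.
\item[(b)] $N_\infty<\infty$, $h$ is fixed with $\|h\|_\infty<a$ and $\|h\|=\rho>0$, and $t=N_\infty\{\rho^2/(1-\rho^2)\}^3$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof.} Put $L^e=(L_h+L_{-h})/2$, $L^o=(L_h-L_{-h})/2$ and $\xi=L^o/L^e$. Let $\bar E$ denote expectation under the density $L^e$. It suffices to prove
\begin{equation}\label{cond}
m\bar E(\xi^2)\to t,\qquad m\bar E(\xi^4)\to0.
\end{equation}
Indeed, $L_{\pm h}=(1\pm\xi)L^e$. Under either hypothesis, \eqref{cond} gives $\max_j|\xi_j|=o_P(1)$ and $\sum_j\xi_j^2=O_P(1)$, where $j$ indexes blocks. The log likelihood ratio $2\sum\mathrm{artanh}\,\xi_j$ is thus $2\sum\xi_j+o_P(1)$. The sum $\sum\xi_j$ has mean $\pm m\bar E(\xi^2)$ and variance tending to $t$, so by Lyapunov's theorem it converges to $N(\pm t,t)$. For $t>0$ the Neyman--Pearson lemma gives the claim. For $t=0$ the total variation distance tends to zero, which also gives the claim.

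(a) Norms here are taken under $\mu^b$. As in \cite{han}, we use the orthogonal expansion
\[
L_h=\sum_{k=0}^bT_k,\qquad T_k=\rho^k\binom bk^{-1}e_k(s)\,e_k\{\psi(X_1),\dots,\psi(X_b)\},
\]
in which $\|T_k\|_2^2=\rho^{2k}e_k(s)^2/\binom bk$. The even terms sum to $L^e$ and the odd terms to $L^o$. By \eqref{sums}, $T_1=0$ and $m\|T_3\|_2^2=N\rho^6$.

For complex $\zeta$ let $G(\zeta)=\prod(1+s_i\zeta)$. The inequality $1+x\le e^x$ and \eqref{sums} give $|G(\zeta)|^2\le e^{b|\zeta|^2}$. For $|\zeta|\le a/2$ we have $|s_i\zeta|\le1/2$, so
\[
\textstyle\log G(\zeta)-\log G(-\zeta)=2\sum\mathrm{artanh}(s_i\zeta)=O(b|\zeta|^3).
\]
It follows that $|G(\zeta)-G(-\zeta)|\le Cb|\zeta|^3e^{b|\zeta|^2/2}$. For $|\zeta|>a/2$ the same inequality follows from the bound on $|G|$. Apply Cauchy's estimate on $|\zeta|^2=k/b$ and use $\binom bk\ge(b/k)^k$. This gives
\[
\|T_k\|_2\le(C\rho)^k\quad\text{for all }k\ge1,\qquad\|T_k\|_2\le(C\rho)^kb^{-1/2}\quad\text{for odd }k.
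\]
The same bounds hold in $L^8$ with a larger $C$. This is because each $\psi(X_i)/\|\psi\|_\infty$ is the conditional mean of a uniform random sign, and a multilinear form $Q$ of degree $k$ in independent uniform signs satisfies $\|Q\|_8\le7^{k/2}\|Q\|_2$ \cite{bonami}. Since $\rho\to0$,
\[
\|L^e-1\|_2\to0,\qquad\|L^o\|_8=O(\rho^3b^{-1/2}),\qquad\|L^o-T_3\|_2=O(\rho^5b^{-1/2}).
\]
By \eqref{low}, $1/L^e\le C\exp(C\rho^2b\bar\psi^2)$, where $\bar\psi$ is the block average of $\psi$. Hoeffding's inequality then gives $\|1/L^e\|_6=O(1)$. By H\"older's inequality,
\begin{align*}
\big|\bar E(\xi^2)-\|L^o\|_2^2\big|&\le\|L^o\|_8^2\,\|L^e-1\|_2\,\|1/L^e\|_4=o(\rho^6/b),\\
\bar E(\xi^4)&\le\|L^o\|_8^4\,\|1/L^e\|_6^3=O(\rho^{12}/b^2).
\end{align*}
Since $m\rho^6/b\asymp N\rho^6$ is bounded, \eqref{cond} follows.

(b) Here $b\to\infty$. Under either hypothesis, with the $s_i$ fixed, $\sum h(X_i)$ is a sum of independent bounded variables. By \eqref{sums} it has mean zero and variance $b\rho^2(1-\rho^2)$. Thus $\sqrt b\,\bar h$ is asymptotically normal with bounded moments of every order, and $r\to\rho^2$ in probability. Since $\xi=\tanh\{\frac12\log(L_h/L_{-h})\}$, \eqref{ratio} gives $\sqrt b\,|\xi|\le C(1+b^2\bar h^4)$ and
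\[
\sqrt b\,\xi\ \xrightarrow{d}\ \frac\kappa3\Big(\frac{\rho^2}{1-\rho^2}\Big)^{3/2}(\Gamma^3-3\Gamma),\qquad\Gamma\sim N(0,1).
\]
All moments therefore converge. As $E(\Gamma^3-3\Gamma)^2=6$ and $N\sim2\kappa^2m/(3b)$, we obtain $m\bar E(\xi^2)\to t$ and $m\bar E(\xi^4)=O(N/b)\to0$. \hfill$\square$

\medskip
To prove the theorem, fix $0<\epsilon<1$. If $N_\infty=\infty$, choose a bounded $\psi\in\mathcal T$ with $\|\psi\|=1$ and $\ip\psi F\ge(1-\epsilon)\tau$, and set $h=(1-\epsilon)\rho_n\psi$. If $N_\infty<\infty$, let $h$ be $1-\epsilon$ times a maximiser for $D(\rho_\infty)$. In both cases $\pm h\in\mathcal H$ for large $n$. The definition of $\rho_n$ is equivalent to
\begin{equation}\label{rho}
N\{\rho_n^2/(1-\rho_n^2)\}^3=z^2,
\end{equation}
so Lemma 2 applies with $t<z^2$. For large $n$, every test of $h$ against $-h$ thus has error probabilities summing to more than $2\alpha$.

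By \eqref{V}, the two values of $V$ differ by $2|\kappa|\ip hF/v$. An estimator with accuracy $w<|\kappa|\ip hF/v$ would give a test with both error probabilities at most $\alpha$. Hence $w_n\ge|\kappa|\ip hF/v$ for large $n$, and $\liminf w_n/w_n^*\ge(1-\epsilon)^2$. Letting $\epsilon\to0$ completes the proof.

\subsection*{Proof of Theorem 2}
For functions $g$ and $g'$, write $g_i=g(X_i)$, let $\bar g$ be the average over all patients, and define
\[
U(g,g')=-\frac1n\sum_{\text{blocks}}\ \sum_{i\ne j}g_ig_j',\qquad
Z(g)=\frac3\kappa\Big\{\frac1n\sum_{\text{blocks}}\ \sum_{i<j<k}g_ig_jg_k+\frac b2\,U(g,g)\,\bar g\Big\}.
\]
The inner sums run over the patients of one block. In the next lemma $h$, $g$ and $g'$ may vary with $n$, so its conclusions hold uniformly. It does not require $\Delta=0$.

\begin{lem}
Let $b=o(n)$, and let $g$ and $g'$ have mean zero and bounded fourth moments under $\mu$. Put $d=\ip hg$ and $d'=\ip h{g'}$.
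\begin{enumerate}
\item[(a)] $U(g,g')=dd'+O_P\{(b/n)^{1/2}\}$.
\item[(b)] Suppose $N$ and $\|g\|$ are bounded away from zero, and $|d|\ge(1+\epsilon)\rho_n\|g\|$ for a fixed $\epsilon>0$. If $\tilde Z=Z(g)+o_P(|d|^3)$, then
\[
\limsup P(d\tilde Z\le0)\le\Phi\{-(1+\epsilon)^3z\}<\alpha.
\]
\end{enumerate}
\end{lem}

\noindent\textit{Proof.} Fix the assignments and write $g_i=ds_i+\eta_i$ and $g_i'=d's_i+\eta_i'$. The pairs $(\eta_i,\eta_i')$ are independent and centred. They have bounded fourth moments because $1+s_ih\le1/\min(\pi,1-\pi)$. The block average of $Var(\eta_i)$ is $\|g\|^2-d^2$. By \eqref{sums}, in each block
\[
\sum_{i\ne j}g_ig_j'=-bdd'-d\sum s_i\eta_i'-d'\sum s_i\eta_i+\sum_{i\ne j}\eta_i\eta_j'.
\]
This has mean $-bdd'$ and variance $O(b^2)$, which proves (a).

Since $\bar g=O_P(n^{-1/2})$, replacing $U(g,g)$ by $d^2$ changes $Z(g)$ by $O_P(b^{3/2}/n)=o_P(N^{-1/2})$. By \eqref{sums} again, in each block
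\[
e_3(g)+\frac b2d^2\sum g_i=\frac{b\kappa d^3}3+d^2\sum s_i^2\eta_i-d\sum_{i<j}(s_i+s_j)\eta_i\eta_j+e_3(\eta).
\]
The two middle terms are centred with variance $O(d^2b^2)$. Therefore
\begin{equation}\label{Z}
\sqrt N\{Z(g)-d^3\}=\frac{3\sqrt N}{\kappa n}\sum_{\text{blocks}}e_3(\eta)+O_P(|d|b^{-1/2})+o_P(1).
\end{equation}
Maclaurin's inequality gives $Var\{e_3(\eta)\}\le\binom b3(\|g\|^2-d^2)^3$. The first term on the right of \eqref{Z} thus has variance at most $(\|g\|^2-d^2)^3$. Each nonzero term in the expansion of $E\{e_3(\eta)^4\}$ involves at most six distinct indices, so this moment is $O(b^6)$. The fourth moments of the $m$ normalised summands therefore total $O(1/m)\to0$.

Pass to a subsequence along which $\sqrt N|d|^3\to\nu\in(0,\infty]$ and the variance of the first term tends to some $\omega^2$. If $\nu=\infty$, then \eqref{Z} gives $P(d\tilde Z\le0)\to0$. Otherwise $(d^2/b)^3=O\{1/(bn)\}\to0$, and Lyapunov's theorem gives
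\[
\mathrm{sign}(d)\sqrt N\tilde Z\xrightarrow{d}N(\nu,\omega^2),
\]
where $\omega=0$ is allowed. By \eqref{rho} and the assumption on $d$, we have $Nd^6\ge(1+\epsilon)^6z^2(\|g\|^2-d^2)^3$. Hence $\nu\ge(1+\epsilon)^3z\omega$, which proves (b). \hfill$\square$

\medskip
By \eqref{V}, it remains to estimate $d=\ip hF$. Lemma 3(a) shows that
\[
M=\max\{U(F,F),0\}^{1/2}=|d|+O_P\{(b/n)^{1/4}\}
\]
uniformly over $\mathcal H$.

\medskip\noindent\textit{Case $N_\infty=\infty$.} Here $(b/n)^{1/4}=o(\rho_n)$. Define
\begin{equation}\label{est}
\hat d=M\,\mathrm{sign}\{Z(F)\}\,1\{M>(1+2\epsilon)\tau\rho_n\}.
\end{equation}
With probability tending to one, $|M-|d||\le\epsilon\tau\rho_n$. On this event, $|\hat d-d|>(1+3\epsilon)\tau\rho_n$ requires both $|d|\ge(1+\epsilon)\tau\rho_n$ and $dZ(F)\le0$. By Lemma 3(b), $w_n\le(1+3\epsilon)|\kappa|\tau\rho_n/v$ for large $n$. Since $\epsilon$ is arbitrary and $D(\rho_n)\sim\tau\rho_n$, this is the required bound.

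\medskip\noindent\textit{Case $N_\infty<\infty$.} Fix $x>D(\rho_\infty)$. We construct a rule for the sign of $d$ whose largest error probability over $\{h\in\mathcal H:|d|\ge x\}$ has limit superior below $\alpha$. Given such a rule, we report $M$ with that sign if $M>x+\epsilon$, and zero otherwise. As in the first case, this gives $w_n\le|\kappa|(x+2\epsilon)/v$ for large $n$. Letting $x\downarrow D(\rho_\infty)$ and $\epsilon\to0$ then gives the required bound.

Let $\mathcal C=\{f\in\mathcal H\cap(-\mathcal H):\ip fF\ge x\}$. Suppose first that $\mathcal C$ is not empty, and let $f^*$ be its element of smallest norm. The choice of $x$ gives $\rho_\infty<\|f^*\|\le a<1$, and in particular $N_\infty>0$. Put $g=f^*/\|f^*\|$. By convexity, $\ip fg\ge\|f^*\|$ for all $f\in\mathcal C$. Choose constants with $\rho_\infty<c_1<c_2<c_3<\|f^*\|$. If instead $\mathcal C$ is empty, put $g=0$ and choose any $0<c_1<c_2<c_3$. In either case the sets
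\[
\mathcal K_\pm=\{f\in\pm\mathcal H:\ip fF\ge x,\ \ip fg\le c_3\}
\]
are disjoint, convex and weakly compact. Hence there are $g'\in L^2(\mu)$ and a number $c$ with
\[
\sup_{f\in\mathcal K_-}\ip f{g'}<c<\inf_{f\in\mathcal K_+}\ip f{g'}.
\]
Since $\mathcal H$ is bounded and its elements have mean zero, we may take $g'$ bounded with mean zero.

Let $|d|\ge x$ and $\tilde h=\mathrm{sign}(d)h$. By Lemma 3(a), $U(F,g)/M$ and $U(F,g')/M$ are uniformly consistent for $\ip{\tilde h}g$ and $\ip{\tilde h}{g'}$. The rule has two branches.
\begin{itemize}
\item If $U(F,g)/M\le c_2$, report the sign of $U(F,g')/M-c$.
\item Otherwise report the sign of $Z(g)$.
\end{itemize}
The following holds outside an event whose probability tends to zero uniformly. The first branch is used only if $\ip{\tilde h}g\le c_3$. Then $\tilde h\in\mathcal K_{\mathrm{sign}(d)}$ and the reported sign is correct. The second branch is used only if $\ip{\tilde h}g\ge c_1$, which requires $\mathcal C$ to be nonempty. Then $\ip hg$ has the sign of $d$ and $|\ip hg|\ge c_1>\rho_\infty$. Lemma 3(b) bounds the limiting error probability by a constant below $\alpha$. Together with Theorem 1, this completes the proof.

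\subsection*{Proof of Theorem 3}
Here $N\to\infty$ and $\rho_n\asymp N^{-1/6}$. Let $q_j=E(Y^j|\W)$. The projection defining $F$ is
\[
F=F_0-\lambda(Y-q_1),\qquad F_0=Y^2-q_2-2\ell(\W)(Y-q_1),\qquad\lambda=\frac{\ip{F_0}{Y-q_1}}{\|Y-q_1\|^2},
\]
where the denominator is positive because $\tau>0$. Thus $\ip h{R^2}=\ip hF+\lambda\sqrt v\Delta$. By \eqref{Vgen},
\[
vV=\sigma^2+\kappa\ip hF+o(\rho_n)
\]
uniformly over the trials in the theorem.

Set aside two groups of $m'=\lceil mN^{-1/3}\rceil$ blocks, so that $m'=o(m)$ and $m'\asymp bN^{2/3}$. The first patients of the blocks in the first group are i.i.d.\ from $\mu$, whatever $h$ is. On half of them, estimate $\ell$ and $\sigma^2$ by least squares, with errors $O_P(N^{-1/3})$. On the same half, estimate $q_1$ and $q_2$ by nearest neighbour averages. Let the number of neighbours tend to infinity while remaining a vanishing fraction of the sample, with ties sharing weight equally. Stone \cite{stone} proved that such estimates are consistent in $L^p$, $p\ge1$, under every distribution whose response has a finite $p$th moment. We use $p=4$.

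On the other half, regress the estimate of $F_0$ on $Y-\hat q_1$ through the origin. The slope $\hat\lambda$ and the residual mean square $\hat\tau^2$ are consistent for $\lambda$ and $\tau^2$. The resulting plug-in function $\hat F$ satisfies $\|\hat F-F\|_4=o_P(1)$. Since $h$ is orthogonal to every function of $\W$,
\[
\ip h{\hat F-F}=-2\ip h{(\hat\ell-\ell)Y}-(\hat\lambda-\lambda)\sqrt v\Delta=o_P(\rho_n).
\]
It therefore suffices to estimate $d=\ip hg$, where $g=\hat F-\int\hat F\,d\mu$.

Subtract from $\hat F$ its average over all patients in the second group. The result is $g+\gamma$, with a constant $\gamma=O_P\{(m'b)^{-1/2}\}=O_P(b^{-1}N^{-1/3})$. Compute \eqref{est} on the remaining $n\{1-o(1)\}$ patients, with $g+\gamma$ in place of $F$ and $\hat\tau$ in place of $\tau$. Set $\hat V=(\hat\sigma^2+\kappa\hat d)/v$.

Conditionally on the two groups, Lemma 3 applies to $g$, so only the effect of $\gamma$ remains to be checked. Expanding the products and using $\bar g=O_P(b^{-1}N^{-1/2})$,
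\begin{align*}
U(g+\gamma,g+\gamma)-U(g,g)&=-(b-1)(2\gamma\bar g+\gamma^2)=o_P(\rho_n^2),\\
Z(g+\gamma)-Z(g)&=\frac3\kappa\gamma\,U(g,g)+O\{b^2(|\gamma|+|\bar g|)^3\}\\
&=O_P\{N^{-1/3}|U(g,g)|+N^{-1}\}.
\end{align*}
The first line shows that $M=|d|+o_P(\rho_n)$ still holds. Also $U(g,g)=d^2+o_P(\rho_n^2)$. Whenever $|d|\ge\rho_n\|g\|$, the change in $Z$ is therefore $o_P(|d|^3)$, as Lemma 3(b) allows. The argument following \eqref{est} now gives
\[
\limsup_{n\to\infty}\ \sup P\{|\hat V-V|>(1+4\epsilon)w_n^*\}<\alpha,
\]
where the supremum is over the trials in the theorem. Replacing $\epsilon$ by $\epsilon/4$ completes the proof.

\end{document}
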